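\documentclass[aps,prr,reprint,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem*{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Wass}{\mathcal{W}}

\begin{document}
\title{A Short Proof of the Optimal Bound on Information Gain in Finite Time Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information that a memory can acquire is limited by the Wasserstein distance through which its distribution moves. Nagase and Sagawa found the optimal form of this limit for finite-state classical measurements with an initialized memory and no back action. We give a short proof of their theorem. It writes the relevant entropy difference as a sum of elementary integrals, each nonnegative by the sign of a logarithm, and needs no majorization, no convexity inequality and no monotonicity lemma. The same identity determines all cases of equality, and extends the information bound to countable state spaces when the measured system has finite entropy.
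\end{abstract}

\maketitle

\section{Introduction}\label{sec_1}
Measurement has a thermodynamic price, which the second law bounds from below by the mutual information acquired \cite{SagawaUeda,Parrondo}. A measurement of finite duration costs more, and optimal transport theory quantifies the excess \cite{NakazatoIto,Dechant,VuSaito}. For Markov jump processes, the cost $\Sigma$ of acquiring information $I$ in time $\tau$ obeys
\begin{equation}
\Sigma\geq I+\Wass f\left(\frac{\Wass}{D\tau}\right),\label{eq_cost}
\end{equation}
with $\Wass$ the Wasserstein distance between the initial and final distributions, $D$ a kinetic parameter, and $f$ an increasing function. To turn this into a bound in terms of $I$, one must know how much information a given distance can produce.

Nagase and Sagawa answered this question for a memory that starts in a definite state and measures a finite-state system without disturbing it \cite{NagaseSagawa}. Their proof has two stages. They first bound $I$ in terms of the probability $\mathcal{V}$ that the memory has left its initial state, by establishing a majorization relation and invoking the Schur concavity of entropy. They then show, by a second majorization relation and a limiting argument, that the bound is monotonic, so that $\mathcal{V}$ may be replaced by $\Wass\geq\mathcal{V}$. We know of no other proof. Subsequent work has solved related problems for feedback, by an achievable Fano inequality \cite{Feedback}, and for Langevin systems, by Lagrange multipliers \cite{Tojo}.

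In this paper, we prove the same theorem, under the same assumptions, from a single identity, Eq.~(\ref{eq_identity}) below. We keep the elementary opening estimates of Ref.~\cite{NagaseSagawa}, which we rederive, and make two changes. First, $\Wass$ is inserted before any entropies are compared, which removes the second stage altogether. Second, the remaining comparison is made term by term, which removes majorization and Schur concavity from the first stage.

The termwise comparison is an instance of the classical single-crossing technique, known from the cut criterion of Karlin and Novikoff \cite{KarlinNovikoff} and from Ohlin's lemma \cite{Ohlin}. The truncated distribution in the theorem also occurs in information theory, where Koga showed by majorization that it attains the smooth R\'enyi entropy of order between $0$ and $1$ \cite{Koga}. Our proof does not invoke any of these results.

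Section~\ref{sec_2} fixes the notation. Section~\ref{sec_3} states the theorem, explains the identity behind it, and treats equality and the speed limits. Section~\ref{sec_4} works through an example, and Section~\ref{sec_5} concludes. The complete proof of the theorem is Appendix~\ref{sec_A}; Appendix~\ref{sec_B} contains only its complements.

\section{Setup}\label{sec_2}
\subsection{Measurement process}
We adopt the setting of Ref.~\cite{NagaseSagawa}. A system $X$ with states $x=1,\dots,n_X$ is measured during $0\leq t\leq\tau$ by a memory $Y$ with states $y=1,\dots,n_Y$. The memory starts at $y=1$, and only the memory jumps. The joint distribution therefore satisfies
\begin{equation}
\begin{split}
p_0^{XY}(x,y)&=p^X(x)\delta_{y,1},\\
\sum_y p_\tau^{XY}(x,y)&=p^X(x).
\end{split}\label{eq_setup}
\end{equation}
We number the states of $X$ so that $p^X(1)\geq p^X(2)\geq\cdots$.

Write $p_\tau^Y$ for the final marginal of $Y$, and $p_\tau^{X|y}(x)\coloneqq p_\tau^{XY}(x,y)/p_\tau^Y(y)$ for the conditional distribution of $X$. With $S(p)\coloneqq-\sum_ip(i)\ln p(i)$ and $0\ln0=0$, the final mutual information is
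\begin{equation}
I_\tau^{X:Y}=S\left(p^X\right)-\sum_y p_\tau^Y(y)S\left(p_\tau^{X|y}\right),\label{eq_info}
\end{equation}
where outcomes of probability zero are omitted.

\subsection{Wasserstein distance and thermodynamic cost}
Let $d(y,y'|x)$ be the least number of allowed jumps leading from $(x,y')$ to $(x,y)$. It vanishes for $y=y'$ and is at least $1$ otherwise. The Wasserstein distance is
\begin{equation}
\Wass\coloneqq\min_\pi\sum_{x,y,y'}d(y,y'|x)\,\pi[(x,y),(x,y')],\label{eq_wass}
\end{equation}
where the plan $\pi\geq0$ must give $p_0^{XY}(x,y')$ when summed over $y$, and $p_\tau^{XY}(x,y)$ when summed over $y'$.

The theorem concerns only Eqs.~(\ref{eq_setup})--(\ref{eq_wass}). For its physical consequences, suppose that the jumps are Markovian, with rates obeying local detailed balance at inverse temperature $\beta$. The cost of the measurement is $\Sigma_\tau^Y\coloneqq S(p_\tau^Y)-S(p_0^Y)-\beta Q_\tau^Y$, with $Q_\tau^Y$ the absorbed heat. Let $A_e^\pm(t)$ be the two one-way probability fluxes along an edge $e$ of the transition graph. The mobility and the activity are
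\begin{equation}
m_t\coloneqq\sum_e\frac{A_e^+-A_e^-}{\ln(A_e^+/A_e^-)},\quad
a_t\coloneqq\sum_e\left(A_e^++A_e^-\right).
\end{equation}
The speed limit of Ref.~\cite{VuSaito}, applied to the total entropy production $\Sigma_\tau^Y-I_\tau^{X:Y}$, is inequality (\ref{eq_cost}) with $\Sigma=\Sigma_\tau^Y$ and $I=I_\tau^{X:Y}$. It holds with $f(u)=u$ when $D$ is the time average $\langle m\rangle_\tau$, and with $f(u)=2\tanh^{-1}u$ when $D=\langle a\rangle_\tau$.

\section{Optimal bound on the information gain}\label{sec_3}
\subsection{Main theorem}
The result to be proved is the following.

\begin{thm}[Nagase and Sagawa \cite{NagaseSagawa}]
Let $p_0^{XY}$ and $p_\tau^{XY}$ be distributions on a finite state space that satisfy Eq.~(\ref{eq_setup}) and lie at Wasserstein distance $\Wass$. Then
\begin{equation}
I_\tau^{X:Y}\leq S\left(p^X\right)-(1-\Wass)S\left(\tilde p_\Wass^X\right)\eqqcolon I_{p^X}(\Wass),\label{eq_main}
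\end{equation}
where $\tilde p_\Wass^X$ is the truncation of $p^X$ defined below.
\end{thm}

For $0\leq\Wass<1$, let $K$ be the smallest integer with $\sum_{x\leq K}p^X(x)\geq1-\Wass$, and set
\begin{equation}
q_\Wass^X(x)\coloneqq
\begin{cases}
p^X(x), & x<K,\\
1-\Wass-\sum_{x'<K}p^X(x'), & x=K,\\
0, & x>K.
\end{cases}\label{eq_q}
\end{equation}
Then $\tilde p_\Wass^X\coloneqq q_\Wass^X/(1-\Wass)$ is a probability distribution with $\tilde p_\Wass^X(K)>0$. For $\Wass\geq1$, set $q_\Wass^X\coloneqq0$ and $\tilde p_\Wass^X(x)\coloneqq\delta_{x,1}$. This is the same $\tilde p_\Wass^X$ as in Ref.~\cite{NagaseSagawa}.

The proof, given in Appendix~\ref{sec_A}, can be pictured with histograms. The memory ends at $y=1$ with probability at least $1-\Wass$, so it is enough to show that this outcome leaves entropy at least $S(\tilde p_\Wass^X)$. Let $r$ be the histogram of $p_\tau^{X|1}$ sorted in descending order, and draw a horizontal line through the top of its $K$th bar. When $r$ is deformed into $\tilde p_\Wass^X$, the bars to the left can only rise and those to the right can only fall. No bar moves toward the line. Consequently, every term in the identity
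\begin{equation}
S(r)-S\left(\tilde p_\Wass^X\right)=\sum_k\int_{r(k)}^{\tilde p_\Wass^X(k)}\ln\frac{u}{r(K)}\,\diff u\label{eq_identity}
\end{equation}
is nonnegative.

\subsection{The conditions for equality}\label{subsec_3B}
For completeness, we verify the construction by which Ref.~\cite{NagaseSagawa} attains the bound. Fix $0\leq\Wass\leq1$, let $\mathcal{X}_\Wass\coloneqq\{x\mid q_\Wass^X(x)<p^X(x)\}$, and assume
\begin{itemize}
\item[(C1)] $n_Y-1\geq|\mathcal{X}_\Wass|$,
\item[(C2)] $d(y,1|x)=1$ for all $x$ and all $y\neq1$.
\end{itemize}
Both hold under the conditions of the same names in that paper. Give each $x\in\mathcal{X}_\Wass$ its own outcome $y_x\neq1$, and take
\begin{equation}
p_\tau^{XY}(x,y)=
\begin{cases}
q_\Wass^X(x), & y=1,\\
p^X(x)-q_\Wass^X(x), & x\in\mathcal{X}_\Wass,\ y=y_x,\\
0, & \text{otherwise}.
\end{cases}\label{eq_opt}
\end{equation}
The only transport plan moves a total probability $\Wass$ by one jump, so the distance is $\Wass$. Each outcome $y_x$ determines $x$, and the outcome $y=1$ contributes $(1-\Wass)S(\tilde p_\Wass^X)$ to the sum in Eq.~(\ref{eq_info}). Equality thus holds in (\ref{eq_main}).

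Identity (\ref{eq_identity}) also identifies every other optimal distribution (Appendix~\ref{sec_B}). For $\Wass<1-p^X(1)$, equality holds if and only if
\begin{itemize}
\item[(E1)] every outcome $y\neq1$ of positive probability determines $x$,
\item[(E2)] $p_\tau^Y(1)=1-\Wass$,
\item[(E3)] $p_\tau^{X|1}$ is a permutation of $\tilde p_\Wass^X$.
\end{itemize}
For $\Wass\geq1-p^X(1)$, the bound equals $S(p^X)$. By Eq.~(\ref{eq_info}), equality then means that every outcome of positive probability determines $x$.

\subsection{Speed limits for fixed mobility and fixed activity}
The function $I_{p^X}$ maps $[0,1-p^X(1)]$ increasingly and bijectively onto $[0,S(p^X)]$, as one sees by differentiating it (Appendix~\ref{sec_B}). Denote the inverse by $\Wass_{p^X}$, and put $\Wass_*\coloneqq\Wass_{p^X}(I_\tau^{X:Y})$. Then $\Wass\geq\Wass_*$; this follows from the theorem if $\Wass\leq1-p^X(1)$, and is automatic otherwise. Inequality (\ref{eq_cost}) now gives the two speed limits of Ref.~\cite{NagaseSagawa}:
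\begin{align}
\Sigma_\tau^Y&\geq I_\tau^{X:Y}+\frac{\Wass_*^2}{\tau\langle m\rangle_\tau},\\
\Sigma_\tau^Y&\geq I_\tau^{X:Y}+2\Wass_*\tanh^{-1}\frac{\Wass_*}{\tau\langle a\rangle_\tau}.
\end{align}

\section{Example: Three-state system}\label{sec_4}
Let $p^X=(1/2,1/3,1/6)$ and $\Wass=1/3$, and assume (C2). Then $K=2$, $\tilde p_\Wass^X=(3/4,1/4,0)$, and $I_{p^X}(\Wass)\simeq0.637$. We compare two ways of moving probability $1/3$ to the outcome $y=2$.

If it is taken from $x=1$, the sorted conditional distribution is $r=(1/2,1/4,1/4)$. The three integrals in Eq.~(\ref{eq_identity}) are
\begin{equation}
\frac34\ln3-\frac12\ln2-\frac14\simeq0.227,\qquad0,\qquad\frac14.
\end{equation}
Their sum, multiplied by $1-\Wass$, is the amount by which this measurement misses the bound, about $0.318$.

If it is taken from $x=2$, then $p_\tau^{X|1}=(3/4,0,1/4)$, and (E1)--(E3) hold. This measurement is optimal with only two memory states, whereas Eq.~(\ref{eq_opt}) uses three. Condition (C1) is therefore not always necessary.

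\section{Discussion}\label{sec_5}
We have derived the Nagase--Sagawa bound (\ref{eq_main}) from identity (\ref{eq_identity}). Schur concavity compares distributions whose sorted histograms may cross many times. Here the histograms cross at most once, at a place known in advance, and the sign of a logarithm is enough to compare them.

The number of states plays no role in this comparison. Reference~\cite{NagaseSagawa} left the extension to infinite discrete systems for future work, and Appendix~\ref{sec_B} gives it for inequality (\ref{eq_main}) when $S(p^X)<\infty$. That extension could also be obtained from the Schur concavity of entropy on countable alphabets \cite{HoVerdu}. It concerns the information bound only; we have not examined the dynamical inequality (\ref{eq_cost}) on infinite state spaces.

\appendix
\section{Derivation of the main theorem}\label{sec_A}
\begin{proof}
For $\Wass\geq1$, the claim reads $I_\tau^{X:Y}\leq S(p^X)$ and follows from Eq.~(\ref{eq_info}). Let $\Wass<1$, and abbreviate $\tilde p\coloneqq\tilde p_\Wass^X$.

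All probability starts at $y=1$, and moving it elsewhere costs at least $1$ per unit. Hence $p_\tau^Y(1)\geq1-\Wass$. Let $r(1)\geq r(2)\geq\cdots$ be the values of $p_\tau^{X|1}$ in descending order. Keeping only the term $y=1$ of the sum in Eq.~(\ref{eq_info}) gives
\begin{equation}
I_\tau^{X:Y}\leq S\left(p^X\right)-(1-\Wass)S(r),
\end{equation}
so it suffices to show that $S(r)\geq S(\tilde p)$.

Since $p^X(x)\geq p_\tau^{XY}(x,1)\geq(1-\Wass)p_\tau^{X|1}(x)$, at least $k$ states satisfy $p^X(x)\geq(1-\Wass)r(k)$. Thus $p^X(k)\geq(1-\Wass)r(k)$, and by Eq.~(\ref{eq_q}),
\begin{equation}
\begin{aligned}
&r(K)\leq r(k)\leq\tilde p(k) &&\text{for }k<K,\\
&r(K)\geq r(k)\geq\tilde p(k)=0 &&\text{for }k>K.
\end{aligned}\label{eq_between}
\end{equation}
Also $r(K)>0$, because $\sum_{k<K}r(k)\leq1-\tilde p(K)<1$.

The function $\ln[u/r(K)]$ has antiderivative $u\ln u-cu$, with $c=1+\ln r(K)$. As $r$ and $\tilde p$ both sum to $1$, the linear terms cancel on summation, leaving
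\begin{equation}
S(r)-S(\tilde p)=\sum_k\int_{r(k)}^{\tilde p(k)}\ln\frac{u}{r(K)}\,\diff u.\label{eq_identity_A}
\end{equation}
For every $k$, the number $r(k)$ lies between $r(K)$ and $\tilde p(k)$, by (\ref{eq_between}) if $k\neq K$ and trivially if $k=K$. Each integral therefore either runs upward through values $u\geq r(K)$, where the integrand is nonnegative, or downward through values $u\leq r(K)$, where it is nonpositive. In both cases the integral is nonnegative.
\end{proof}

\section{Further properties of the bound}\label{sec_B}
\renewcommand{\theprop}{B\arabic{prop}}
We keep the notation of Appendix~\ref{sec_A}. Note that $\Wass<1-p^X(1)$ means $K\geq2$, in which case $0<\tilde p(K)<1$.

\subsection{The cases of equality}
\begin{prop}
In the setting of the theorem, let $\Wass<1-p^X(1)$. Equality holds in (\ref{eq_main}) if and only if (E1)--(E3) hold.
\end{prop}
\begin{proof}
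By Eq.~(\ref{eq_info}),
\begin{align}
I_{p^X}(\Wass)-I_\tau^{X:Y}
&=\sum_{y\neq1}p_\tau^Y(y)S\left(p_\tau^{X|y}\right)\notag\\
&\quad+\left[p_\tau^Y(1)-(1-\Wass)\right]S(r)\notag\\
&\quad+(1-\Wass)\left[S(r)-S(\tilde p)\right].
\end{align}
All three terms are nonnegative. The first vanishes exactly under (E1). The second vanishes exactly under (E2), since $S(r)\geq S(\tilde p)>0$. In each integral of Eq.~(\ref{eq_identity_A}), the integrand has a strict sign between the endpoints, so the integral vanishes only if the endpoints coincide. The third term thus vanishes exactly when $r=\tilde p$, which is (E3).
\end{proof}

\subsection{The inverse function in the speed limits}
\begin{prop}
For finite $n_X$, the function $I_{p^X}$ is an increasing bijection from $[0,1-p^X(1)]$ onto $[0,S(p^X)]$.
\end{prop}
\begin{proof}
On this interval,
\begin{equation}
\begin{split}
I_{p^X}(\Wass)=S\left(p^X\right)&+\sum_xq_\Wass^X(x)\ln q_\Wass^X(x)\\
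&-(1-\Wass)\ln(1-\Wass).
\end{split}
\end{equation}
This is continuous, because $q_\Wass^X(x)$ is the number $1-\Wass-\sum_{x'<x}p^X(x')$ clipped to $[0,p^X(x)]$. Between the finitely many points where $K$ changes, the only component of $q_\Wass^X$ that varies is $q_\Wass^X(K)$, with slope $-1$. There,
\begin{equation}
\frac{\diff}{\diff\Wass}I_{p^X}(\Wass)=-\ln\tilde p(K)>0.
\end{equation}
Finally, $\tilde p=p^X$ at $\Wass=0$, and $\tilde p(x)=\delta_{x,1}$ at $\Wass=1-p^X(1)$, so the endpoint values are $0$ and $S(p^X)$.
\end{proof}

\subsection{Countable state spaces}
Let $X$ and $Y$ now have countably many states. After discarding the states of $X$ of probability zero, we can again number the rest in descending order of $p^X$. We define $I_\tau^{X:Y}$ by Eq.~(\ref{eq_info}). The definition of $\tilde p_\Wass^X$ is unchanged for $\Wass>0$, since $K$ is finite when $0<\Wass<1$, and we set $\tilde p_0^X\coloneqq p^X$.

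\begin{prop}
If Eq.~(\ref{eq_setup}) holds and $S(p^X)$ and $\Wass$ are finite, then inequality (\ref{eq_main}) holds on countable state spaces.
\end{prop}
\begin{proof}
For $\Wass=0$, we have $p_\tau^Y(1)=1$, and both sides vanish. The case $\Wass\geq1$ follows from Eq.~(\ref{eq_info}) as before. For $0<\Wass<1$, let $r$ list the positive values of $p_\tau^{X|1}$ in descending order, followed by zeros if there are finitely many. Appendix~\ref{sec_A} then applies unchanged, provided the series in Eq.~(\ref{eq_identity_A}) converge absolutely. They do: $\tilde p$ has finite support, and $S(r)$ is finite because $r(k)\leq p^X(k)/(1-\Wass)$, the function $-u\ln u$ increases near $0$, and $S(p^X)<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SagawaUeda} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{102}, 250602 (2009).
\bibitem{Parrondo} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Nat. Phys. \textbf{11}, 131 (2015).
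\bibitem{NakazatoIto} M. Nakazato and S. Ito, Phys. Rev. Research \textbf{3}, 043093 (2021).
\bibitem{Dechant} A. Dechant, Minimum entropy production, detailed balance and Wasserstein distance for continuous-time Markov processes, arXiv:2110.01141.
\bibitem{VuSaito} T. Van Vu and K. Saito, Phys. Rev. X \textbf{13}, 011013 (2023).
\bibitem{NagaseSagawa} R. Nagase and T. Sagawa, Thermodynamically optimal information gain in finite time measurement, arXiv:2307.16757.
\bibitem{Feedback} R. Nagase and T. Sagawa, Thermodynamic optimization of finite-time feedback protocols for Markov jump systems, arXiv:2503.12802.
\bibitem{Tojo} K. Tojo, R. Nagase, K. Funo, and T. Sagawa, Optimizing optimal transport: Role of final distributions in finite-time thermodynamics, arXiv:2509.11314.
\bibitem{KarlinNovikoff} S. Karlin and A. Novikoff, Generalized convex inequalities, Pacific J. Math. \textbf{13}, 1251 (1963).
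\bibitem{Ohlin} J. Ohlin, On a class of measures of dispersion with application to optimal reinsurance, ASTIN Bull. \textbf{5}, 249 (1969).
\bibitem{Koga} H. Koga, Characterization of the smooth R\'enyi entropy using majorization, in \textit{Proc. IEEE Information Theory Workshop} (2013).
\bibitem{HoVerdu} S.-W. Ho and S. Verd\'u, On the interplay between conditional entropy and error probability, IEEE Trans. Inf. Theory \textbf{56}, 5930 (2010).
\end{thebibliography}

\end{document}
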